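# The Optimal Error Floor for Decentralized Saddle-Point Problems with Two-Sided Polyak–Łojasiewicz Condition and Biased Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately an $L$-smooth saddle-point problem with the two-sided Polyak–Łojasiewicz condition can be solved when the gradients have a bias of size $\delta$. First, we show that a smoothed gradient descent ascent method with a consensus procedure reaches the duality gap $O(L\delta^2/(\mu_x\mu_y))$ over time-varying networks, in a dimension-free number of steps. Next, we prove that every randomized method needs exponentially many oracle calls in the dimension to go below this level. Exhaustive search does go below it, by a factor of the smaller condition number $\kappa$. Thus the error floor is computational, unlike the floors for minimization and for strongly-convex–strongly-concave problems. Finally, we show that relative gradient errors have a sharp threshold of order $\kappa^{-1/2}$: below it there is linear convergence, and above it exponentially many calls are needed.

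## 1. Introduction

We consider the saddle-point problem
$$
\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}\Big\{\phi(x,y)=\frac1n\sum_{i=1}^n\phi_i(x,y)\Big\},\tag{1}
$$
where $\phi_i$ is held by node $i$ of a time-varying network. The function $\phi$ is $L$-smooth, and $\phi(\cdot,y)$ and $-\phi(x,\cdot)$ satisfy the Polyak–Łojasiewicz (PL) condition with constants $\mu_x$ and $\mu_y$. The nodes have only inexact gradients.

Zero-mean noise can be averaged out. A bias of size $\delta$ cannot, and it creates an *error floor*. For PL minimization, gradient descent reaches the error $O(\delta^2/\mu)$ [2], and a shifted quadratic shows that no method does better.

For problem (1), Kuruzov, Alkousa, Stonyakin and Gasnikov [1] analyzed Multi-step Gradient Descent Ascent with consensus. Already for one node, their guarantee stops at the order $L^2\delta^2/(\mu_x\mu_y^2)$. The shifted quadratic gives only the lower bound $\delta^2/\min\{\mu_x,\mu_y\}$. When $\mu_x=\mu_y$, these differ by the square of the condition number.

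We show that the floor for efficient methods is neither of these. It is
$$
\varepsilon_*=\frac{L\delta^2}{\mu_x\mu_y}.
$$
Put $\kappa_x=L/\mu_x$, $\kappa_y=L/\mu_y$ and $d=\min\{d_x,d_y\}$. For a deterministic oracle the results are as follows.

| Number of oracle calls | Best guaranteed duality gap |
|---|---|
| from $\widetilde O(\kappa_x\kappa_y)$ up to $e^{cd}$ | $\Theta(\varepsilon_*)$ |
| $e^{\widetilde O(d_x+d_y)}$ or more | $\Theta(\varepsilon_*/\min\{\kappa_x,\kappa_y\})$ |

### 1.1. Related works

Multi-step and alternating gradient descent ascent under PL-conditions were analyzed in [3, 4]. The dependence on the condition numbers was improved by Catalyst [5] and by Smoothed GDA, which was introduced in [6] and analyzed under the PL-condition in [7]. Our upper bound uses the method and the potential function of [6, 7] with the consensus subroutine of [8, 1].

Inexact gradients for two-sided PL problems were also considered in [9]. For strongly-convex–strongly-concave problems, [10] gives relative-error thresholds of particular methods.

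Lower bounds under PL-conditions [11–14] concern exact or unbiased oracles and are polynomial. We know of no earlier bound that separates the efficiently attainable floor of (1) from the information-theoretic one.

Exponential query bounds for fixed points go back to [15]; see [16] for the Euclidean norm. For general nonconvex–nonconcave problems, Bernasconi and Castiglioni [17] proved PPAD-hardness. Bernasconi, Castiglioni, Celli and Hollender [18] proved an exponential query bound at accuracy $1/\mathrm{poly}(d)$. These results do not apply to (1), which is easy with exact gradients.

We borrow from [17, 18] the idea of nesting one fixed-point problem in another, with several copies that cancel the feedback between them. We need dimension-free constants, so we prove our own version (Lemma 4.2). It also uses ideas from the fixed-point-free maps of [19], the contraction of the Hilbert sphere in [20], and the random embeddings of [21, 22].

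### 1.2. Our contributions

- Our main result is that no randomized method with $e^{cd}$ oracle calls reaches the duality gap $c\,\varepsilon_*$ (Theorem 4.1). This holds for all $L,\mu_x,\mu_y,\delta$.
- We attain $O(\varepsilon_*)$ over time-varying networks with biased and noisy gradients (Theorem 3.2). This improves the floor of [1] by a factor $\kappa_y$ and does not need its overparameterization conditions.
- We find the floor for an unlimited number of calls (Theorem 3.3) and the threshold for relative errors (Theorem 5.1).

## 2. Fundamentals and assumptions

Norms without a subscript are Euclidean or operator norms, and $s_+=\max\{s,0\}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Assumption 2.1 (Lipschitz smoothness).** The gradient $\nabla\phi$ is $L$-Lipschitz, and each $\nabla\phi_i$ is $L_l$-Lipschitz, where $L_l\ge L$.

**Assumption 2.2 (Two-sided PL-condition).** For some $0<\mu_x,\mu_y\le L$ and all $x,y$,
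$$
\phi(x,y)-\inf_{x'}\phi(x',y)\le\frac{\|\nabla_x\phi(x,y)\|^2}{2\mu_x},\qquad
\sup_{y'}\phi(x,y')-\phi(x,y)\le\frac{\|\nabla_y\phi(x,y)\|^2}{2\mu_y}.
$$

Let $f(x)=\sup_y\phi(x,y)$ and $f^*=\inf f$. The duality gap satisfies
$$
\operatorname{Gap}(x,y):=f(x)-\inf_{x'}\phi(x',y)\le\frac{\|\nabla_x\phi\|^2}{2\mu_x}+\frac{\|\nabla_y\phi\|^2}{2\mu_y}.\tag{2}
$$
It bounds both errors estimated in [1], namely $f(x)-f^*$ and $f(x)-\phi(x,y)$.

### 2.1. Inexact gradient oracle

**Definition 2.3.** A $(\delta,\sigma^2)$-biased oracle of node $i$ returns a vector $g_i=(g_i^x,g_i^y)$ with
$$
\|\mathbb Eg_i-\nabla\phi_i(x,y)\|\le\delta,\qquad\mathbb E\|g_i-\mathbb Eg_i\|^2\le\sigma^2 .
$$
The expectations are conditional on the past, and the answers of different nodes are conditionally independent.

In the lower bounds, a *method* is any measurable randomized rule that chooses its queries and its output from the earlier answers. It knows all the parameters. The oracle does not return function values, since exact values would determine the exact gradient.

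### 2.2. Consensus procedure

In communication round $k$, the matrix $\mathbf X$ whose rows are the local vectors is replaced by $\mathbf W^k\mathbf X$. We write $\overline{\mathbf X}=\frac1n\mathbf 1\mathbf 1^\top\mathbf X$. The network model is that of [1].

**Assumption 2.4.** Each $\mathbf W^k$ is doubly stochastic and respects the graph of round $k$. For some $\tau\ge1$ and $\lambda\in(0,1)$, any $\tau$ consecutive rounds multiply $\|\mathbf X-\overline{\mathbf X}\|_F$ by at most $1-\lambda$.

## 3. Algorithm for distributed PL–PL problems

Each node keeps an additional proximal center $z$. Given an inexact gradient $g=(g^x,g^y)$, the local step is
$$
x^+=x-\gamma\big(g^x+2L(x-z)\big),\qquad y^+=y+c_1\gamma g^y,\qquad z^+=z-\frac{2c_2\gamma L}{\kappa_y}(z-x).\tag{3}
$$

**Algorithm 1 (Smoothed gradient descent ascent with consensus).**

1. All nodes start from $(x^0,y^0,z^0)$ with $z^0=x^0$.
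2. For $k=0,\dots,2N-1$, every node calls its oracle and makes step (3). The nodes then run $T$ communication rounds on $(x,y,z)$.
3. The nodes output their iterates with a common index drawn uniformly from $\{N,\dots,2N-1\}$.

Put $K=L/(\mu_x\mu_y)$. The following lemma is proved in Appendix A.

**Lemma 3.1.** *Let Assumptions 2.1 and 2.2 hold. There are absolute constants $c_1,c_2$ and nonnegative functions $V,\mathcal N$ of $(x,y,z)$ such that*
$$
V\le K\mathcal N,\qquad\operatorname{Gap}\le2K\mathcal N,\qquad\|\nabla\phi\|^2\le4\kappa_y\mathcal N,\qquad\mathcal N\le C\|\nabla\phi\|^2\ \text{ if }z=x.\tag{4}
$$
*If $\gamma\le c/L$, and $g$ has mean $\nabla\phi(x,y)+\beta$ and variance at most $\sigma_0^2$, then the increment $\Delta$ in (3) satisfies*
$$
\mathbb E\|\Delta\|^2\le C\gamma^2(\mathcal N+\|\beta\|^2+\sigma_0^2),\qquad
\mathbb EV^+\le V-c\gamma\mathcal N+C\gamma(\|\beta\|^2+L\gamma\sigma_0^2).\tag{5}
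$$

**Theorem 3.2.** *Let Assumptions 2.1, 2.2 and 2.4 hold, and let the oracles be $(\delta,\sigma^2)$-biased with $\delta>0$. Put $G_0^2=\frac1n\sum_i\|\nabla\phi_i(x^0,y^0)\|^2$ and*
$$
\gamma=\frac cL\min\Big\{1,\frac{n\delta^2}{\sigma^2}\Big\},\quad
N=\Big\lceil\frac{CK}{\gamma}\log\Big(2+\frac{G_0}\delta\Big)\Big\rceil,\quad
T=\tau\Big\lceil\frac C\lambda\log\Big(\frac{NL_l}{L}\Big(2+\frac{G_0+\sigma}{\delta}\Big)\Big)\Big\rceil .
$$
*Then the average of the outputs of Algorithm 1 satisfies $\mathbb E\operatorname{Gap}(\bar x,\bar y)\le C\varepsilon_*$. Their mean squared distance from the average is at most $\delta^2/L_l^2$ in expectation.*

*Proof.* Let $s_k^2$ be the mean squared distance of the local triples from their average at iteration $k$. Step (3) is linear, and communication preserves averages. So the average follows (3) with $\|\beta\|\le\delta+L_ls_k$ and $\sigma_0^2=\sigma^2/n$.

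We show by induction that $\mathbb Es_k^2\le\delta^2/L_l^2$. If this holds up to iteration $k$, then (5) gives
$$
\mathbb EV_{j+1}\le\mathbb EV_j-c\gamma\,\mathbb E\mathcal N_j+C\gamma\delta^2,\qquad j\le k.\tag{6}
$$
Since $V_0\le CKG_0^2$ and $K/\gamma\le N$, we get $\sum_{j\le k}\mathbb E\mathcal N_j\le CN(G_0^2+\delta^2)$.

Put $G_1=G_0+\delta+\sigma$. By (5), the average has moved by at most $CN\gamma G_1$ in root mean square. Hence the local oracle answers have root mean square at most $CG_1(1+N\gamma L_l)$. After the local step, the deviation from the average is therefore at most $CNG_1L_l/L^2$. The next $T$ rounds reduce it to $\delta/L_l$, which completes the induction.

Now (6) and $V\le K\mathcal N$ give
$$
\mathbb EV_N\le(1-c\gamma/K)^NV_0+CK\delta^2\le CK\delta^2 .
$$
Summing (6) over $N\le j<2N$ shows that the mean of $\mathbb E\mathcal N_j$ over this range is at most $C\delta^2$. It remains to apply (4). ∎

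**Remark 1.** Each node makes $\widetilde O\big(\kappa_x\kappa_y(1+\sigma^2/(n\delta^2))\big)$ oracle calls. The local constant $L_l$ enters only through a logarithm.

With unlimited calls the floor is lower.

**Theorem 3.3.** *Let $n=1$, $\sigma=0$ and $\mu=\min\{\mu_x,\mu_y\}$. The gap $9\delta^2/(2\mu)$ can be reached with $\big(C(\kappa_x\kappa_y)^{3/2}(1+G_0/\delta)\big)^{d_x+d_y}$ calls. For every method there is an instance on which its gap is at least $3\delta^2/(8\mu)$ with probability at least $\max\{1/2,\,1-2e^{-d/8}\}$.*

*Proof.* Consider (3) with exact gradients and $\gamma=c/L$. By Lemma 3.1,
$$
V_k\le(1-c/(\kappa_x\kappa_y))^kV_0,\qquad\mathcal N_k\le CLV_k,\qquad\|\Delta_k\|\le C\sqrt{V_k/L}.
$$
So the iterates converge to a stationary point within distance $C(\kappa_x\kappa_y)^{3/2}G_0/L$ of the start. One call determines $G_0$ up to $\delta$. Query a $(\delta/L)$-net of the corresponding ball, and return the point with the shortest answer. This answer has norm at most $2\delta$, so $\|\nabla\phi\|\le3\delta$ there, and (2) applies.

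For the second claim, assume $\mu=\mu_x$ by symmetry. Take a uniformly random unit vector $u$ and
$$
\phi=\tfrac{\mu_x}2\|x-\delta u/\mu_x\|^2-\tfrac{\mu_y}2\|y\|^2 .
$$
Let the oracle answer as if $u=0$. The output $x$ is independent of $u$, so $\langle u,x\rangle\le\|x\|/2$ with the stated probability. In that case $f(x)-f^*\ge3\delta^2/(8\mu_x)$. ∎

**Remark 2.** For $\mu$-strongly-convex–strongly-concave functions, the level $\delta^2/\mu$ is reached efficiently. For $p=(x,y)$, $p'=(x',y')$ and $g$ taken at $p$,
$$
\phi(x,y')-\phi(x',y)\le\langle(g^x,-g^y),p-p'\rangle-\tfrac\mu4\|p-p'\|^2+\delta^2/\mu .
$$
So averaged online gradient descent suffices. The next section shows that the PL case is different.

## 4. Lower bound for the error floor

**Theorem 4.1.** *Let $0<\mu_x,\mu_y\le L$, $\delta>0$ and $d=\min\{d_x,d_y\}\ge C$. For every randomized method that makes at most $e^{cd}$ calls, there are a function $\phi$ satisfying Assumptions 2.1 and 2.2 and a deterministic oracle with $\|g-\nabla\phi\|\le\delta$ everywhere, such that $\operatorname{Gap}(0,0)\le C\varepsilon_*$ and the output $(\hat x,\hat y)$ satisfies*
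$$
\operatorname{Gap}(\hat x,\hat y)\ge c\,\varepsilon_*=c\,\frac{L\delta^2}{\mu_x\mu_y}
$$
*with probability at least $1-e^{-cd}$. If $\mu_x\le\mu_y$, the same lower bound holds for $f(\hat x)-f^*$. The oracle is the exact gradient of another $L$-smooth function.*

**Remark 3.** Taking $\phi_i=\phi$ extends the theorem to any network with unlimited communication, with the calls of all nodes counted together. The local functions then share all their optimizers, so the overparameterization conditions of [1] do not lower the floor.

The construction starts from the game $\langle Y,v\rangle-\|Y\|^2/2$, with $v$ minimizing over the unit sphere. Its duality gap is at least $1/2$ everywhere. We give the minimizing player a dominant strategy in a hidden direction $u$. The slope towards it is initially below $\delta$, so the oracle can erase it.

This slope is too weak for the PL-condition at the spurious critical point $v=Y/\|Y\|$. We therefore perturb the function near that point, on a small scale, so that the remaining critical points are exponentially hard to find. Only near those points do we make the slope towards $u$ large.

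### 4.1. Hidden critical points

**Lemma 4.2.** *There is an absolute constant $c_*\in(0,1/4)$ with the following property. For every $m\ge C$ there is a random smooth function $P$ on $\mathbb R^m\times\mathbb R^m$ that vanishes outside the unit ball and has derivatives of orders $0,\dots,3$ bounded by $C$. Put*
$$
h(z)=(-z_1,z_2)+\nabla P(z),\qquad z=(z_1,z_2),
$$
*and call $z$ safe if $\|h(z)\|>2c_*$. A method making at most $e^{cm}$ adaptive queries to $(P,\nabla P,\nabla^2P)$ queries only safe points, with probability at least $1-e^{-cm}$.*

The proof is in Appendix B. Let $\mathsf e(z)\in[0,1]$ be a fixed smooth function of $\|h(z)\|^2$ that equals $1$ when $\|h\|\le c_*$ and $0$ when $\|h\|\ge2c_*$. It vanishes for $\|z\|\ge1$.

To insert $P$ at a moving point of the sphere, we need many orthonormal tangent vector fields. These do not exist globally, but their singularities can be hidden too. The next lemma is proved in Appendix C.

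**Lemma 4.3.** *The function $P$ determines smooth maps $B(o)\in\mathbb R^{m\times2m}$ and $\mathsf e_0(o)\in[0,1]$ on the unit sphere of $\mathbb R^{2m}$, with derivatives of orders $0,1,2$ bounded by $C$, such that*
$$
\mathsf e_0(o)<1\quad\Longrightarrow\quad B(o)B(o)^\top=I,\quad B(o)\,o=0 .
$$
*The value and first derivative of $B$ at $o$ are determined by at most $C$ queries to $P$. If all these queries are safe, then $\mathsf e_0$ vanishes near $o$.*

### 4.2. The hard function

Fix $0<a\le1$ and $0<b\le c_ba$. Three absolute constants are chosen below, in this order: a small $\epsilon_0$, a large $\Lambda$, and a small $c_b$. The variables are
$$
x=(v,w,\xi)\in\mathbb R^{2m}\times\mathbb R^m\times\mathbb R^m,\qquad y=(Y,\zeta)\in\mathbb R^{2m}\times\mathbb R^m .
$$
Let $u$ be a uniformly random unit vector in $\mathbb R^m$, independent of $P$. Let $\operatorname{st}$ be a smooth step function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $0<\operatorname{st}'\le2$ on $(0,1)$.

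**The game on the sphere.** Put
$$
r=\|v\|,\quad\hat v=v/r,\quad\tilde Y=\frac Y{\sqrt{1+\|Y\|^2}},\quad\eta=\|\tilde Y\|,\quad o=\frac Y{\|Y\|},
$$
and let $\vartheta$ be the angle between $\hat v$ and $o$. Define $U(r)=9-r^2/2$ for $r\le3$ and $U(r)=(6-r)_+^2/2$ for $r\ge3$. Set
$$
\rho(r)=\operatorname{st}\big(\tfrac{r-2}2\big),\qquad\omega(Y)=\sqrt{\eta^2+a^4}+a^2,\qquad D=U(r)+\rho(r)\langle\tilde Y,\hat v\rangle+\omega(Y).
$$
Then
$$
a^2\le D-U(r)-\eta(1+\rho\cos\vartheta)\le2a^2,\qquad a^2\le D\le13.\tag{7}
$$

**The hidden strategy.** Let $\chi$ be a nonincreasing function on $[-1,1]$ with Lipschitz derivative, constant on $[-1,1/4]$ and equal to $(3/4-s)_+^2$ for $s\ge1/2$. Put
$$
t=\langle u,\xi\rangle-\tfrac12\|\xi\|,\qquad q=(1-t_+^2)_+^2,\qquad A(\xi)=\|\xi\|^2\chi\big(\langle u,\xi\rangle/\|\xi\|\big),
$$
with $A(0)=0$. Both $q$ and $A$ have $C$-Lipschitz gradients, since $t_+^2$ and $A$ are homogeneous of degree two. Note that $q\ge0.9$ when $t\le0.2$.

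**The perturbations.** Choose $\epsilon_0$ so that $\pi\epsilon_0\|\nabla\mathsf e\|\le c_*$. For $\nu,\nu'\in[0,1]$ put
$$
\Gamma(z,\theta;\nu,\nu')=(1-\nu')P(z)-\epsilon_0\big[1-(1-\nu)(1-\mathsf e(z))\big]\arctan\theta .
$$
Let $v'$ consist of the first $m$ coordinates of $v$, and set
$$
s=\|\zeta/b-u\|,\qquad\nu=1-(1-\mathsf e_0(o))(1-\operatorname{st}(3-4s)),\qquad\nu'=\operatorname{st}(2-4s).
$$
Thus $\nu<1$ implies $\mathsf e_0(o)<1$ and $\nu'=0$. Define
$$
\begin{aligned}
\Gamma_0&=\operatorname{st}(2-r)\;\Gamma\Big(\Big(\frac{v'}b,\frac wb\Big),\frac{\langle u,\xi\rangle}b;0,0\Big),\\
\Gamma_1&=\operatorname{st}(r-4)\operatorname{st}\Big(\frac\eta{a^2}-1\Big)\;\Gamma\Big(\Big(\frac{\sqrt\eta\,B(o)\hat v}b,\frac wb\Big),\frac{\sqrt\eta\,\langle u,\xi\rangle}b;\nu,\nu'\Big),\\
W&=b^2\operatorname{st}(2-10t)\,(\Gamma_0+\Gamma_1).
\end{aligned}
$$

**The objective.** Finally, put
$$
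\begin{aligned}
E&=qD+W+\tfrac12\|w\|^2+\tfrac12(r-6)_+^2+A(\xi)+ab\operatorname{st}\big(\tfrac{1-\langle u,\xi\rangle}2\big),\\
\phi&=E-\omega(Y)-\tfrac\Lambda2\|Y\|^2-\tfrac\Lambda2\|\zeta-bu\|^2 .
\end{aligned}\tag{8}
$$
The oracle returns $\nabla\phi^\circ$. Here $\phi^\circ$ is obtained from $\phi$ by deleting the last term of $E$ and replacing $\|\zeta-bu\|^2$ by $\|\zeta\|^2$.

### 4.3. Properties of the hard function

**Lemma 4.4.** *The functions $\phi(x,ay)$ and $\phi^\circ(x,ay)$ have $C$-Lipschitz gradients, and these gradients differ by at most $Cab$. Moreover,*
$$
|W|\le Cb^2,\qquad\|\nabla_xW\|+\|\nabla_\zeta W\|\le Cb,\qquad\|\nabla_YW\|\le\frac{Cb}{\max\{a,\sqrt\eta\}},\tag{9}
$$
*with $C$ in (9) independent of $\Lambda$.*

*Proof.* On the support of $\Gamma_1$ we have $\|Y\|\ge\eta\ge a^2\ge b^2$. There, for $j=1,2$, the $j$-th derivatives in $Y$ of $o$, of $\log\eta$ and of $\operatorname{st}(\eta/a^2-1)$ are $O(\eta^{-j})$. The functions $\theta\arctan'\theta$ and $\theta^2\arctan''\theta$ are bounded.

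By the chain rule, a derivative of $W$ of order at most two is therefore bounded by $Cb^2$ times

- a factor $1/b$ for each differentiation in $x$ or $\zeta$;
- a factor $1/(b\sqrt\eta)\le1/(ab)$ for each differentiation in $Y$.

This gives (9), and it bounds the Hessian of $W(x,ay)$. The other terms have bounded second derivatives, except for the $YY$-derivatives of $\omega$, which are $O(a^{-2})$. Finally, $\|\nabla_x(\phi-\phi^\circ)\|\le ab$ and $\|\nabla_y(\phi-\phi^\circ)\|=\Lambda b$, and the substitution multiplies the latter by $a$. ∎

**Lemma 4.5.** *For every $x$, the function $-\phi(x,\cdot)$ satisfies the PL-condition with an absolute constant $c$.*

*Proof.* Up to terms independent of $y$, we have $\phi=H(Y)+W-\frac\Lambda2\|\zeta-bu\|^2$, where
$$
H(Y)=q\rho\langle\tilde Y,\hat v\rangle-(1-q)\omega(Y)-\tfrac\Lambda2\|Y\|^2 .
$$
Since $\omega$ is a convex $1$-Lipschitz function of $\tilde Y$, we have $\nabla^2\omega\succeq-CI$. Choose $\Lambda\ge1$ so that $H$ is $1$-strongly concave and $\|\nabla_\zeta W\|\le\Lambda b/8$.

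If $t\ge0.2$ or $r\le4$, then $W$ does not depend on $y$, and the claim follows. Otherwise $q\ge0.9$ and $\rho=1$. In all cases,
$$
f(x)-\phi(x,y)\le\tfrac12\|\nabla H\|^2+\tfrac\Lambda2\|\zeta-bu\|^2+Cb^2,\qquad\Lambda\|\zeta-bu\|\le\|\nabla_\zeta\phi\|+\tfrac{\Lambda b}8.\tag{10}
$$
Choose an absolute constant $c_3$ such that $\langle\nabla H,\hat v\rangle\ge1/2$ for $\|Y\|\le c_3$. We consider three regions.

*Region $\|Y\|\le c_3$.* By (9), $\|\nabla_Y\phi\|\ge1/2-Cb/a\ge1/4$. Also $\|\nabla H\|\le C$. So (10) is at most $C\|\nabla_y\phi\|^2$.

*Region $\|Y\|>c_3$, $s\ge1/4$.* Here $\|\nabla_\zeta\phi\|\ge\Lambda b/8$ and $\|\nabla H\|\le\|\nabla_Y\phi\|+Cb$. Again (10) is at most $C\|\nabla_y\phi\|^2$.

*Region $\|Y\|>c_3$, $s<1/4$.* The maximum of $\phi(x,\cdot)$ is attained. It lies in this region, because the gradient does not vanish in the other two. Here $\nu=\nu'=1$, so $W$ equals
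$$
\widetilde W(Y)=-\epsilon_0b^2\operatorname{st}(2-10t)\operatorname{st}(r-4)\operatorname{st}(\eta/a^2-1)\arctan\big(\sqrt\eta\langle u,\xi\rangle/b\big).
$$
The function $\operatorname{st}(2\|Y\|/c_3-1)\widetilde W(Y)$ has Hessian $O(b^2)$ on the whole space. Replacing $W$ by it gives a $\frac12$-strongly concave function of $y$ that agrees with $\phi(x,\cdot)$ on this region. Hence $f(x)-\phi\le\|\nabla_y\phi\|^2$. ∎

**Lemma 4.6.** *For every $y$, the function $\phi(\cdot,y)$ is minimized at $x^*=(0,0,2u)$ and satisfies the PL-condition with constant $cb^2$.*

*Proof.* The term $W$ vanishes unless $t\le0.2$, and then $|W|\le Cb^2\le qD/2$. The last term of $E$ vanishes unless $t<1/2$, and then it is at most $a^2\le2qD$. Thus $E\ge0=E(x^*,y)$ and
$$
E\le4qD+\tfrac12\|w\|^2+\tfrac12(r-6)_+^2+A .
$$
Put $G=\|\nabla_x\phi\|$. We must prove $G^2\ge cb^2E$.

*Step 1: the gradient in $\xi$.* We have
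$$
\nabla_\xi\phi=\nabla A-\beta_1\nabla t-\beta_2u .
$$
The coefficient $\beta_1$ comes from $q$ and $\operatorname{st}(2-10t)$, and it vanishes for $t\le0$. The cutoff contributes $O(b^2)$, and only for $0.1\le t\le0.2$. So $\beta_1\ge2t_+\sqrt q\,D$. The coefficient $\beta_2$ is a sum of nonnegative terms, which come from the arctangents and from the last term of $E$.

We claim that
$$
G\ge c(\beta_1+\beta_2+\sqrt A).\tag{11}
$$
This is clear at $\xi=0$. Otherwise put $\varsigma=\langle u,\xi\rangle/\|\xi\|$.

If $\varsigma\ge1/2$, then $A=(\frac34\|\xi\|-\langle u,\xi\rangle)_+^2$, and so
$$
-\langle\nabla_\xi\phi,u\rangle\ge\tfrac12\sqrt A+\tfrac12\beta_1+\beta_2 .
$$

If $\varsigma<1/2$, then $\beta_1=0$ and $\chi\ge1/16$. The radial component of $\nabla_\xi\phi$ is $2\|\xi\|\chi-\beta_2\varsigma$. The tangential component has norm $(\|\xi\||\chi'|+\beta_2)\sqrt{1-\varsigma^2}$. For $\varsigma\le-1/2$, the radial component gives (11). For $|\varsigma|<1/2$, the tangential component bounds $\beta_2$, and then the radial one bounds $\|\xi\|$. This proves (11).

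Since $\sqrt A+t_+\ge c\|\xi\|$, it follows that
$$
G\ge c\sqrt q\,D\,\|\xi\|.\tag{12}
$$

*Step 2: reduction.* By (11), $A\le CG^2$. For $r\ge6$ the radial derivative in $v$ equals $r-6$, so $(r-6)_+\le G$. Also $\|w\|\le G+\|\nabla_wW\|$, and $\|\nabla_wW\|^2\le CqD$ by (9). Thus $E\le C(qD+G^2)$, and it suffices to prove
$$
G^2\ge cb^2qD.\tag{13}
$$

If $\|\xi\|\ge b/\sqrt D$, this follows from (12). So assume $\|\xi\|<b/\sqrt D\le b/a$. Then $\operatorname{st}(2-10t)=1$, $1-q\le2b^2/a^2$ and $\beta_2\ge cab$. The last bound proves (13) when $D\le10a^2$. So assume also $D>10a^2$.

*Step 3: $1\le r\le5$ or $r\ge7$.* On $[1,5]$ we have $U'+|\rho'|\le-1$. Thus the radial derivative in $v$ has absolute value at least $q-Cb\ge1/2$. For $r\ge7$ it is at least $1$. Both give (13).

*Step 4: $r<1$.* Let $z,\theta$ be the arguments of $\Gamma$ in $\Gamma_0$. Here $D\ge8$, so $|\theta|\le1$. If $\mathsf e(z)=1$, then $\beta_2\ge\epsilon_0b/2$. Otherwise $\|h(z)\|>c_*$, and
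$$
\nabla_{(v',w)}\phi=b\big[h(z)+(1-q)(z_1,0)-\epsilon_0\nabla\mathsf e(z)\arctan\theta\big].
$$
The bracket has norm at least $c_*/4$ if $\|z\|\le1$, and at least $q\|z\|$ if $\|z\|>1$. In each case $G\ge cb$, which gives (13).

*Step 5: $5<r<7$.* The radial derivative gives $G\ge q\sqrt{2U}$, so we may assume $U\le D/4$. Then (7) yields
$$
\eta(1+\cos\vartheta)\ge D/2,\qquad\eta\ge D/4>2a^2 .
$$
So all cutoffs in $\Gamma_1$ equal $1$, and it suffices to show $G\ge cb\sqrt\eta$. Let $z,\theta$ be the arguments of $\Gamma$ in $\Gamma_1$. The tangential gradient in $v$, multiplied by $r$, is
$$
p=(I-\hat v\hat v^\top)\big(q\eta\,o+b\sqrt\eta\,B^\top\nabla_{z_1}\Gamma\big).
$$
Hence $\|p\|\ge q\eta\sin\vartheta-Cb\sqrt\eta$, and we are done unless $\sin\vartheta\le Cb/\sqrt\eta$.

Assume this bound. If $\cos\vartheta\le0$, then $\eta(1+\cos\vartheta)\le\eta\sin^2\vartheta\le Cb^2$, which contradicts $D>10a^2$. Therefore $\cos\vartheta=1-O(b^2/a^2)$. By (7), $\eta\le D$, and so $|\theta|\le1$.

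If $\nu=1$ or $\mathsf e(z)=1$, then $\beta_2\ge\epsilon_0b\sqrt\eta/2$, and (11) finishes the proof.

Otherwise $\nu'=0$, $\|h(z)\|>c_*$, $BB^\top=I$ and $Bo=0$. Then $\|B\hat v\|\le\sin\vartheta$, so $\|z_1\|\le C$, and
$$
Bp=b\sqrt\eta\,\big(-z_1+\nabla_{z_1}\Gamma+O(b^2/a^2)\big),\qquad\nabla_w\phi=b\,(z_2+\nabla_{z_2}\Gamma).
$$
The vector
$$
(-z_1,z_2)+\nabla_z\Gamma=h(z)-\epsilon_0(1-\nu)\nabla\mathsf e(z)\arctan\theta
$$
has norm at least $c_*/2$. For small $c_b$, this gives $G\ge cb\sqrt\eta$. ∎

**Lemma 4.7.** *If $t\le0$, then $f(x)-f^*\ge c$. Also $\operatorname{Gap}(0,0)\le C$.*

*Proof.* We have $f^*\le f(x^*)\le0$. For $t\le0$ we have $q=1$. Taking $\zeta=bu$ gives
$$
f(x)\ge U(r)+\rho\langle\tilde Y,\hat v\rangle-\tfrac\Lambda2\|Y\|^2-Cb^2\qquad\text{for every }Y.
$$
If $r\le4$, take $Y=0$ and use $U\ge2$. If $r>4$, take $Y=\hat v/\Lambda$, which gives $f(x)\ge1/(5\Lambda)-Cb^2$. The second claim follows from $E(0,0)\le C$ and (10). ∎

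### 4.4. Proof of Theorem 4.1

*The direction $u$ stays hidden.* Let $\phi^\flat$ be obtained from $\phi^\circ$ by setting
$$
q=1,\qquad\operatorname{st}(2-10t)=1,\qquad A=\chi(0)\|\xi\|^2,\qquad\nu=\nu'=0,\qquad\mathsf e=0 .
$$
This function does not involve $u$. Its gradient at a point can be computed with at most $C$ queries to $P$.

Suppose that these queries are safe, and that
$$
\langle u,\xi\rangle\le\|\xi\|/5,\qquad\langle u,\zeta\rangle\le\|\zeta\|/5.\tag{14}
$$
Then $t\le0$ and $s>3/4$, and $\nabla\phi^\circ=\nabla\phi^\flat$ at this point.

Run the method with the oracle $\nabla\phi^\flat$, and count its output as one more query. All queries are independent of $u$. For a fixed unit vector $p$ we have
$$
\Pr(|\langle u,p\rangle|\ge\epsilon)\le2e^{-m\epsilon^2/2}.\tag{15}
$$
Suppose the method makes at most $e^{cm}$ calls, with $c$ small. By (15) and Lemma 4.2, with probability at least $1-e^{-cm}$ all its queries satisfy (14) and lead only to safe queries to $P$.

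On this event the run coincides with the run on $\nabla\phi^\circ$, and the output has $t\le0$. By Lemma 4.7, $f(\hat x)-f^*\ge c$. By averaging, some fixed pair $(P,u)$ has the same property.

*Choice of parameters.* Exchanging the players preserves the duality gap, so assume $\mu_x\le\mu_y$. Take $m=\lfloor d/4\rfloor$, and let $\phi$ ignore the unused coordinates. By Lemmas 4.4–4.6, the function $\phi(x,ay)$ is $L_0$-smooth, has PL constants $c_4b^2$ and $c_4a^2$, and has oracle error at most $C_0ab$. Here $L_0,c_4,C_0$ are absolute constants, and $\phi^\circ(x,ay)$ is also $L_0$-smooth. Set
$$
b^2=\frac{L_0}{c_4\kappa_x},\qquad a^2=\frac{L_0}{c_4c_b^2\kappa_y},\qquad R=\frac{L_0\delta}{C_0Lab}.\tag{16}
$$
Then $b\le c_ba$.

If $a\le1$, use the function $(LR^2/L_0)\,\phi(x/R,ay/R)$. It is $L$-smooth, has PL constants at least $\mu_x$ and $\mu_y$, and has oracle error at most $\delta$. All gaps are multiplied by $LR^2/L_0$, which is an absolute constant times $\varepsilon_*$.

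If $a>1$, then $\kappa_y\le C$ and $\varepsilon_*\le C\delta^2/\mu_x$. In this case the quadratic from Theorem 3.3 proves the claim. ∎

## 5. Relative errors in the gradient

For PL minimization, gradient descent tolerates every relative error $\alpha<1$. For problem (1), the tolerance depends on the condition number.

**Theorem 5.1.** *Let $n=1$ and $\kappa=\min\{\kappa_x,\kappa_y\}$, and suppose the oracle satisfies $\|g-\nabla\phi\|\le\alpha\|\nabla\phi\|$.*

1. *If $\alpha\le c/\sqrt\kappa$, then iteration (3), with the players exchanged if $\kappa_x<\kappa_y$, satisfies*
$$
\operatorname{Gap}(x^k,y^k)\le C\kappa_x\kappa_yKG_0^2\Big(1-\frac c{\kappa_x\kappa_y}\Big)^k .
$$
2. *If $C/\sqrt\kappa\le\alpha<1$ and $d\ge C$, then every method with at most $e^{cd}$ calls has an instance on which its output has gap at least $c\operatorname{Gap}(0,0)>0$, with probability at least $1-e^{-cd}$.*

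*Proof.* Assume $\kappa=\kappa_y$.

For the first part, take $\gamma=c/L$. By (4), $\|\beta\|^2\le4\alpha^2\kappa_y\mathcal N$, so (5) gives $V^+\le V-c\mathcal N/L$. Hence $V$ contracts at the stated rate and $\mathcal N\le CLV$. Now apply (4).

For the second part, use $\phi(x,ay)$ with $a,b$ from (16), multiplied by $L/L_0$. The hypothesis on $\alpha$ ensures $a\le1$. Let the oracle be that of Section 4 where $t\le0$, and exact elsewhere.

Before the multiplication, Lemma 4.7 and (2) show that the gradient has norm at least $cb$ wherever $t\le0$. The error is at most $Cab$. So the relative error is at most $Ca\le C/\sqrt\kappa$. The argument of Section 4.4 applies unchanged, because all queries in it have $t\le0$. ∎

## 6. Conclusion

For two-sided PL problems with gradient bias $\delta$, the smallest duality gap attainable with subexponentially many oracle calls is $\Theta(L\delta^2/(\mu_x\mu_y))$. A single-loop method attains it over time-varying networks. The oracle contains enough information to do better by a factor $\min\{\kappa_x,\kappa_y\}$, but extracting that information takes exponentially many calls.

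The same floor is optimal for the primal error $f(x)-f^*$ when $\mu_x\le\mu_y$. The optimal floor for the primal error alone when $\mu_x\gg\mu_y$ remains open.

## Appendix A. Proof of Lemma 3.1

Let $\hat\phi(x,y,z)=\phi(x,y)+L\|x-z\|^2$, which is $L$-strongly convex in $x$. Let $\hat x(y,z)$ be its minimizer and $\psi(y,z)$ its minimal value. The map $\hat x$ is $C$-Lipschitz, so $\psi$ is $CL$-smooth.

Let $\hat f(z)=\min_x\{f(x)+L\|x-z\|^2\}$. The minimum is attained at a point $x^\circ$, because the expression in braces is finite and strongly convex. Define
$$
e_1=\nabla_x\hat\phi(x,y,z),\qquad e_2=\nabla_y\psi=\nabla_y\phi(\hat x,y),\qquad e_3=\nabla_z\psi=2L(z-\hat x)=\nabla_x\phi(\hat x,y),
$$
$$
V=\hat\phi-2\psi+2\hat f-f^*,\qquad\mathcal N=\|e_1\|^2+\|e_2\|^2+\|e_3\|^2/\kappa_y .
$$
Strong convexity, Assumption 2.2 and $f^*\ge\inf_x\phi(x,y)$ give
$$
0\le\hat\phi-\psi\le\frac{\|e_1\|^2}{2L},\qquad0\le\hat f-\psi\le\frac{\|e_2\|^2}{2\mu_y},\qquad\psi-f^*\le\frac{\|e_3\|^2}{\mu_x}.
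$$
Since also $\hat f\ge f^*$, we get $0\le V\le K\mathcal N$.

Next, $\|x-\hat x\|\le\|e_1\|/L$. Hence $\nabla_x\phi(x,y)$ is within $\|e_1\|$ of $e_3$, and $\nabla_y\phi(x,y)$ is within $\|e_1\|$ of $e_2$. Together with (2), this gives the rest of (4).

We also have
$$
\tfrac L2\|x^\circ-\hat x\|^2\le\hat\phi(x^\circ,y,z)-\psi\le\hat f-\psi,
$$
and so $\|2L(z-x^\circ)-e_3\|\le2\sqrt{\kappa_y}\|e_2\|$.

By its definition, $\hat f(z')\le\hat f(z)+\langle2L(z-x^\circ),z'-z\rangle+L\|z'-z\|^2$. Therefore $V^+\le V+\langle p,\Delta\rangle+CL\|\Delta\|^2$, where
$$
p=\big(e_1,\ -e_2+O(\|e_1\|),\ e_3+O(\|e_1\|+\sqrt{\kappa_y}\|e_2\|)\big).
$$
By (3),
$$
\mathbb E\Delta=\gamma\Big(-e_1-\beta^x,\ c_1\big(e_2+\beta^y+O(\|e_1\|)\big),\ -\frac{c_2}{\kappa_y}\big(e_3+O(\|e_1\|)\big)\Big).
$$
This gives the first bound in (5). For $c_1,c_2\le1$, Young's inequality yields
$$
\frac{\langle p,\mathbb E\Delta\rangle}\gamma\le-\Big(\frac12-Cc_1-Cc_2\Big)\|e_1\|^2-\Big(\frac{c_1}2-Cc_2\Big)\|e_2\|^2-\frac{c_2}{2\kappa_y}\|e_3\|^2+C\|\beta\|^2 .
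$$
Choose $c_1$ small, then $c_2$ small, and then $\gamma\le c/L$. This proves the second bound in (5). ∎

## Appendix B. Proof of Lemma 4.2

All sequences below are finitely supported, and $\mathbf e_k$ denotes the $k$-th unit sequence.

**Step 1: a local map without approximate fixed points.** We construct a map $S$ on real sequences $(p_k)_{k\ge1}$, and an absolute constant $\tau_0>0$, with these properties.

- **(S1)** $S\ge0$, $\|S(p)\|_1\le5$, and $\|S(p)-S(p')\|_1\le C\|p-p'\|_\infty$.
- **(S2)** $\|S(p)-p\|_\infty\ge c_0:=1/16$.
- **(S3)** $S$ is unchanged when coordinates vary within $(-\infty,\tau_0]$. Moreover, $S_k(p)=0$ unless $k=1$ or $p_l>\tau_0$ for some $l$ with $|l-k|\le2$.
- **(S4)** $S$ is smooth, and its partial derivatives of order at most three are bounded by $C$.

For $t\in[k,k+1]$ let $\ell(t)=(k+1-t)\mathbf e_k+(t-k)\mathbf e_{k+1}$. On the cone $\mathcal K=\{\varrho\,\ell(t):\varrho\ge0,\ t\ge1\}$ define $F(\varrho\,\ell(t))=\varrho'\ell(t')$, where
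$$
\varrho'=5-5(1-|\varrho-1|)_+\min\{1,(t-2)_+\},\qquad
t'=\begin{cases}1,&\varrho\le1,\\ \max\{1,t-2\},&1<\varrho\le2,\\ t+2,&\varrho\ge3,\end{cases}
$$
and $t'$ is affine in $\varrho$ on $[2,3]$.

The map $F$ is continuous at $\varrho=1$, since there either $\varrho'=0$ or $t\le3$. It is $C$-Lipschitz on each sector spanned by $\mathbf e_k,\mathbf e_{k+1}$. Near the apex this holds because $t'=1$ and $|\partial_t\varrho'|\le5\varrho$.

Let $p=\varrho\,\ell(t)$. If $\varrho\ge3$ or $\varrho'<5$, then $\ell(t)$ and $\ell(t')$ have disjoint supports, so $\|F(p)-p\|_1=\varrho+\varrho'\ge1$. Otherwise $\|F(p)-p\|_1\ge5-\varrho\ge2$. At most four coordinates are involved, so $\|F(p)-p\|_\infty\ge1/4$.

Define
$$
\operatorname{ret}(p)_k=\Big(p_k-\max_{|l-k|\ge2}(p_l)_+\Big)_+ .
$$
This is a retraction onto $\mathcal K$, and it is $2$-Lipschitz in $\|\cdot\|_\infty$. It maps segments to piecewise linear curves, so $\bar F=F\circ\operatorname{ret}$ is $C$-Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$. Since $\bar F(p)\in\mathcal K$,
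$$
\tfrac14\le\|\bar F(p)-\operatorname{ret}(p)\|_\infty=\|\operatorname{ret}(\bar F(p))-\operatorname{ret}(p)\|_\infty\le2\|\bar F(p)-p\|_\infty .
$$

Finally, put $S(p)=\mathbb E\,\bar F\big((p_k-2\tau_0+\xi_k)_+\big)_{k\ge1}$, where the $\xi_k$ are independent with a fixed smooth density supported in $[-\tau_0,\tau_0]$. Properties (S1) and (S3) are inherited from $\bar F$. Property (S2) holds for small $\tau_0$, because $\|S-\bar F\|_1\le C\tau_0$. For (S4), differentiate the density.

**Step 2: removing a saddle in sequence space.** Let $p,p'$ be arrays indexed by triples $(j,i,k)$ with $j,k\ge1$ and $1\le i\le J$. The absolute constant $J$ is chosen below. We write $p_{ji}$ for the sequence $(p_{jik})_k$.

Let $\psi\ge0$ be a smooth even function that vanishes on $[-1/J,1/J]$, has bounded derivatives, and satisfies $|\psi'|\le1$ and $\psi(s)\ge|s|-2/J$. Put
$$
a_j=\sum_{i,k}\psi(p'_{jik}),\qquad\theta_j=\operatorname{st}\Big(\frac{S_j(a)-a_j}{c_0}\Big),\qquad H_j=-\sum_i\langle p'_{ji},S(p_{ji})\rangle,
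$$
$$
\Pi(p,p')=\operatorname{st}(7-\|a\|_1)\Big[\sum_j\theta_jH_j+\sum_{j,i,k}M_i\,\psi(p'_{jik})\Big].
$$
When $\|a\|_1\le7$, we have $|H_j|\le5(a_j+2)\le45$. By (S1), the quantity
$$
\Delta_j=\sum_lH_l\,\frac{\partial\theta_l}{\partial a_j}
$$
then satisfies $|\Delta_j|\le C_1$, with $C_1$ independent of $J$. Choose $J$ and $M_1,\dots,M_J$ so that the $M_i$ form a $(c_0/2)$-net of $[-C_1,C_1]$.

*At every point, some partial derivative of $\langle p,p'\rangle+\Pi$ has absolute value at least $c$.* There are two cases.

Suppose first that $\theta_j=0$ and $a_j>0$ for some $j$. Then $|p'_{jik}|>1/J$ for some $i,k$, and the derivative in $p_{jik}$ equals $p'_{jik}$.

Otherwise $a\le S(a)$ coordinatewise. Then $\|a\|_1\le5$, and (S2) gives an index $j$ with $\theta_j=1$. For this $j$, the derivative in $p'_{jik}$ equals
$$
p_{jik}-S_k(p_{ji})+(M_i+\Delta_j)\,\psi'(p'_{jik}).
$$
Choose $i$ with $|M_i+\Delta_j|\le c_0/2$, and then choose $k$ by (S2). The absolute value is at least $c_0/2$.

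*We have $|\Pi|+\|\nabla\Pi\|\le C$.* This follows from (S1) and from three bounds that hold when $\|a\|_1\le7$:
$$
\sum_j\theta_j\le C,\qquad\|p'\|_\infty\le9,\qquad\sum_{j,i,k}\psi'(p'_{jik})^2\le2\|\psi''\|_\infty\|a\|_1 .
$$

*The function $\Pi$ is local.* Call a triple *active* if $\max\{|p_{jik}|,|p'_{jik}|\}\ge\tau_1:=\min\{\tau_0,1/J\}$. By (S3), near a given point $\Pi$ depends only on triples $(j,i,k)$ with both of these properties:

- $j=1$, or $j$ is within $2$ of the first entry of an active triple;
- $k=1$, or $k$ is within $2$ of the last entry of an active triple.

If $A$ triples are active, there are at most $J(5A+1)^2$ such triples. By (S4), the derivatives of $\Pi$ up to order three are then bounded in terms of $A$.

Call $\max\{j,k\}$ the *level* of a triple. If no triple of level above $l\ge0$ is active, then $\Pi$ locally depends only on levels at most $l+2$.

**Step 3: embedding in dimension $2m$.** Let $Q=\lfloor e^{cm}\rfloor$ and $N=2Q+2$. For triples $\iota$ of level at most $N$, take independent uniform unit vectors $u_\iota\in\mathbb R^m$. For other triples put $u_\iota=0$. For $z=(z',z'')\in\mathbb R^m\times\mathbb R^m$ set
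$$
p_\iota=\langle u_\iota,z'\rangle,\qquad p'_\iota=\langle u_\iota,z''\rangle,\qquad\widetilde P(z)=\operatorname{st}(2-\|z\|/R)\,\Pi(p,p').
$$
We choose a large absolute constant $R$, then a small $\epsilon$, and then $c$.

By (15), with probability at least $1-e^{-2cm}$ all distinct vectors satisfy $|\langle u_\iota,u_{\iota'}\rangle|\le\epsilon$. If this fails, redefine $\widetilde P=0$. If it holds, the Gram matrix of any $1/\epsilon$ of the vectors has norm at most $2$. This has three consequences for $\|z\|\le2R$.

- At most $8R^2/\tau_1^2$ triples are active, so the derivatives of $\widetilde P$ up to order three are bounded.
- We have $\|\nabla\widetilde P\|\le C$ with $C$ independent of $R$. Hence, for large $R$, the gradient of $\langle z',z''\rangle+\widetilde P$ has norm at least $1$ whenever $\|z\|\ge R$.
- Let $\|z\|\le R$, and suppose no triple of level above $N-2$ is active. Then the large partial derivative from Step 2 belongs to a triple $\iota$ of level at most $N$. The derivative of $\langle z',z''\rangle+\widetilde P$ along $(u_\iota,0)$ or $(0,u_\iota)$ differs from it by at most $C(R)\epsilon$. So the gradient has norm at least $c$.

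It remains to show that a method never activates a high level. Fix its random bits. Consider the run in which query number $l$ is answered with all vectors of level above $2l$ replaced by zero. In this run, query $l$ is independent of the vectors of level above $2l-2$.

By (15) and a union bound, the following holds with probability at least $1-e^{-2cm}$. For every $l\le Q$, if query $l$ has norm at most $2R$, then it activates no triple of level above $2l-2$. By locality, all answers in this run are then the true ones. So in the true run every queried point has gradient norm at least $c$.

Finally, put
$$
P(z_1,z_2)=\frac1{4R^2}\,\widetilde P\big(\sqrt2R\,(z_2+z_1),\ \sqrt2R\,(z_2-z_1)\big).
$$
This change of variables turns $\langle z',z''\rangle/(4R^2)$ into $\frac12(\|z_2\|^2-\|z_1\|^2)$, and it maps the unit ball onto the ball of radius $2R$. The lemma follows with a small enough $c_*$. ∎

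## Appendix C. Proof of Lemma 4.3

Let $\tilde h$ be $h$ with the sign of its first block reversed. It is $C$-Lipschitz, and $\tilde h(z)=z$ for $\|z\|\ge1$. Choose an absolute integer $k_0$ so that $\tilde h$ changes by at most $c_*/2$ over distance $1/k_0$.

Let $\mathsf n$ be a smooth bounded map with bounded derivatives such that $\mathsf n(z)=z/\|z\|$ for $\|z\|\ge c_*$. Define
$$
o_k=\mathsf n\big(\tilde h(ko/k_0)\big),\qquad n_k=\mathsf n(o_k+o_{k+1}),\qquad R_k=I-2n_kn_k^\top .
$$
Here $o_{k_0}=o$, and $o_0$ does not depend on $o$. Let $B_0$ be a matrix with $m$ orthonormal rows orthogonal to $o_0$, chosen as a measurable function of $o_0$. Put
$$
B(o)=B_0R_0R_1\cdots R_{k_0-1},\qquad\mathsf e_0(o)=1-\prod_{k=0}^{k_0}\big(1-\mathsf e(ko/k_0)\big).
$$
The derivative bounds and the claims about queries follow from these formulas.

If $\mathsf e_0(o)<1$, then $\|\tilde h(ko/k_0)\|>c_*$ for every $k$. So the $o_k$ are unit vectors, and consecutive ones form acute angles. Each $R_k$ is then a reflection with $R_ko_{k+1}=-o_k$. Hence $BB^\top=I$ and $Bo=\pm B_0o_0=0$. ∎
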